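# Tight Deterministic Bounds for Facility Location Games with Fractional Preferences and Limited Resources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the game of Fang and Liu (AAMAS 2024), in which one of two facilities is built on $[0,1]$ for agents with fractional preferences, and the objective is the social utility. The best ratio of a deterministic strategy-proof mechanism was known to lie in $[1.554,6]$ when positions are public, and in $[2,6]$ when both positions and preferences are private. We close both gaps, in the worst case over the number of agents. In the known-positions setting the optimal ratio is $(5+\sqrt5)/2\approx3.618$. In the general setting it is $5$ for strategy-proof mechanisms and $6$ for group strategy-proof mechanisms.

We also narrow the gaps for randomized mechanisms that are strategy-proof in expectation. The range $[1.2,4]$ becomes $[4/3,12/7]$ in the two settings above, and $[1.043,4/3]$ becomes $[15/14,9/7]$ when preferences are public.

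**KEYWORDS:** Facility location game; Fractional preferences; Mechanism design without money; Tight bounds

## 1 INTRODUCTION

In a facility location game, a planner uses the reports of self-interested agents to decide where to build. Without payments, truthfulness may cost welfare, and this cost is measured by the approximation ratio [10]. A planner who can afford only one of two facilities must also decide *what* to build. Fang and Liu [3] modeled this decision with agents who divide one unit of support between the facilities. They distinguished three settings:

- **Known-preferences setting:** only positions can be misreported.
- **Known-positions setting:** only preferences can be misreported.
- **General setting:** both can be misreported.

They settled the deterministic ratio in the first setting. In the other two, their deterministic mechanism holds a majority vote and builds the winner at $1/2$, which gives ratio $6$. We determine exactly how much better a deterministic mechanism can do.

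### 1.1 Related Work

Moulin [8] introduced generalized median rules, and Procaccia and Tennenholtz [10] initiated approximate mechanism design without money. Fractional preferences are due to Fong et al. [4]. Deligkas et al. [1] introduced the limited-resources model with approval preferences. They analyzed random dictatorship for known positions. For known preferences they gave a $4/3$-approximation, which is optimal among mechanisms that draw a facility from the preferences alone and build it at its median. Kanellopoulos and Voudouris [5] studied the approval model with candidate locations.

The closest work is [3], whose bounds we quote. It has a journal version [2], whose full text we have not consulted.

We borrow three further ideas. Deciding the coordinates of an outcome separately is the classical approach to separable preferences [6]. Our group strategy-proof lower bound adapts the decisive-coalition and Condorcet-cycle arguments familiar from the Arrow and Gibbard–Satterthwaite theorems. Mixing a rule of low sensitivity with one that strictly penalizes lies, as we do in Section 3, goes back to Nissim et al. [9].

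### 1.2 Our Contribution

Our main results are the exact deterministic ratios in Table 1.

**Table 1.** Bounds of [3] → bounds of this paper. SP and GSP abbreviate strategy-proof and group strategy-proof.

| Setting | Deterministic | Randomized (SP) |
|---|---|---|
| Known-preferences | $2$ (tight in [3]) | $[1.043,\frac43]\to[\frac{15}{14},\frac97]$ (Thms. 3.1, 3.2) |
| Known-positions | $[1.554,6]\to\frac{5+\sqrt5}{2}$ for SP and GSP (Thms. 4.1, 4.2) | $[1.2,4]\to[\frac43,\frac{12}7]$ (Thms. 4.3, 5.4) |
| General | $[2,6]\to5$ for SP, $6$ for GSP (Thms. 5.1–5.3) | $[1.2,4]\to[\frac43,\frac{12}7]$ (Thms. 4.3, 5.4) |

The lower bounds assume neither anonymity nor efficiency. The GSP upper bound of $6$ is from [3], and we prove that it is optimal. Our randomized bounds are not tight, and we do not claim that our randomized mechanisms are GSP.

#### 1.2.1 Paper Organization.

Section 2 gives the model. Sections 3, 4 and 5 treat the three settings, and Section 6 lists open problems.

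## 2 PRELIMINARIES

Each agent $i\in N=\{1,\dots,n\}$ has a *type*, consisting of a position $x_i\in[0,1]$ and weights $p_{i,1},p_{i,2}\ge0$ with $p_{i,1}+p_{i,2}=1$. Put $v_y(x)=1-|x-y|$. The outcome $(F_j,y)$ builds facility $F_j$ at $y\in[0,1]$ and gives agent $i$ utility $p_{i,j}v_y(x_i)$. The social utility $SU$ is the sum of the utilities, and $OPT$ is its maximum. A mechanism has ratio $r$ if $OPT\le r\cdot\mathbb E[SU]$ on every instance.

A mechanism is SP if no agent can raise her expected utility by misreporting her private information. It is GSP if no coalition can strictly raise the utility of all its members in this way.

For a function $g$ and a set $X\subseteq N$, write $g(X)=\sum_{i\in X}g(x_i)$. The function $V(z)=v_z(N)$ is concave. We write $s^+=\max\{s,0\}$, and use the identity
$$v_z(x)=\int_0^1\mathbf 1[x\text{ and }z\text{ lie on the same side of }t]\,dt.\tag{1}$$

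Let $n_j=\sum_ip_{i,j}$ and $W_j=\max_y\sum_ip_{i,j}v_y(x_i)$. The maximum is attained at the leftmost median of the positions under the weights $p_{i,j}$, which we call the *$j$-median*. No agent can bring it closer by misreporting her position. Also $n_j/2\le W_j\le n_j$ [3, Lemma 3.1].

In an SP mechanism, agents of the same type cannot gain by a joint misreport, as one sees by switching their reports one at a time [7]. We may therefore treat equal blocks of identical agents as single agents. In particular, lower bounds for four agents extend to every $n$ divisible by $4$.

## 3 KNOWN-PREFERENCES SETTING

The $4/3$-approximations of [1, 3] choose the facility without looking at the positions. We let this choice depend on the positions, and use a random dictator to offset the resulting incentive to lie.

**Mechanism 3.1.** *Let $M=(n_1+n_2)/2$, $\nu_j=n_j/M$, $\omega_j=W_j/M$, $e=\nu_1-1$ and $\Delta=\omega_1-\omega_2$. If $|e|>2/9$, build the facility $F_j$ with larger $n_j$ at the $j$-median. Otherwise:*

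- *for each $i$ and $j$, build $F_j$ at $x_i$ with probability $p_{i,j}/(4M)$;*
- *for each $j$, build $F_j$ at the $j$-median with probability $\mu_j$, where $\mu_1=\frac14+\frac{7e}{20}+\frac\Delta5$ and $\mu_2=\frac12-\mu_1$.*

Since $\nu_j/2\le\omega_j\le\nu_j$, each $\mu_j$ is at least $(3-13|e|)/20\ge0$. So the lottery is well defined.

**Theorem 3.1.** *In the known-preferences setting, Mechanism 3.1 is SP and has ratio at most $9/7$.*

*Proof.* The value $e$ is public. If $|e|>2/9$, the mechanism is SP and its ratio is at most $\max\{1,2(1-|e|)/(1+|e|)\}<14/11<9/7$. Assume from now on that $|e|\le2/9$.

Suppose agent $i$ misreports by a distance $\delta$. In the first part of the lottery she loses $\delta(p_{i,1}^2+p_{i,2}^2)/(4M)$. Neither median moves closer to her, and $W_j$ changes by at most $p_{i,j}\delta$. So in the second part she gains at most $\delta(p_{i,1}+p_{i,2})\max_jp_{i,j}/(5M)$. The loss covers the gain, because $4s(s+t)\le5(s^2+t^2)$ for all real $s,t$.

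For the ratio, let $G_j(t)$ be the weight for $F_j$ on the side of $t$ containing the $j$-median, divided by $M$. By (1), $\int G_j=\omega_j$. By (1) and Jensen's inequality, the outcomes of $F_j$ in the first part contribute to $\mathbb E[SU]/M$ the amount
$$\tfrac14\int\big(G_j^2+(\nu_j-G_j)^2\big)\ge\tfrac14\big(\omega_j^2+(\nu_j-\omega_j)^2\big)=\tfrac14(\nu_j\omega_j-L_j),$$
where $L_j=(2\omega_j-\nu_j)(\nu_j-\omega_j)$. The total probability of $F_2$ is $\frac12-\frac{3e}5-\frac\Delta5$. Hence
$$\tfrac79\omega_1-\mathbb E[SU]/M\le\Phi:=\Delta\big(\tfrac12-\tfrac{3e}5-\tfrac\Delta5\big)+\tfrac14(L_1+L_2)-\tfrac29\omega_1.$$
Write $\omega_1=1+e-\frac{s+d}2$ and $\omega_2=\frac{1-e}2+\frac{s-d}2$. Then $\Delta=\frac{1+3e}2-s$ and $L_1+L_2=s+ed-s^2-d^2$. Expanding, and then maximizing over $s$ and $d$, gives
$$\begin{aligned}180\,\Phi&=-4-13e-243e^2+(11+216e)s-81s^2+(20+45e)d-45d^2\\&\le-\tfrac{455}{324}+\tfrac{35}3e-\tfrac{351}4e^2<0.\end{aligned}$$
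Thus $\mathbb E[SU]\ge\frac79W_1$, and by symmetry $\mathbb E[SU]\ge\frac79W_2$. □

The proof never uses $p_{i,1}+p_{i,2}=1$. It therefore also improves the bound $4/3$ in the approval model of [1], for strategy-proofness in expectation.

**Theorem 3.2.** *In the known-preferences setting, every randomized SP mechanism has ratio at least $15/14$.*

*Proof.* At each of $0.3$ and $0.7$, place one agent with weights $(1,0)$ and one with weights $(0,1)$. Every outcome has $SU\le8/5$, so some agent has expected utility at most $2/5$. By symmetry, say she is at $0.3$ with weights $(1,0)$, and let $u$ be her utility function.

Move her to $0.7$. Now $OPT=2$, and SP gives $\mathbb E[u]\le2/5$. Every outcome satisfies $SU\le\frac85+\frac23u$. This is clear for $F_2$. For $F_1$ at distance $t$ from $0.7$, it follows from $SU=2-2t$ and $u\ge\frac35-t$. Hence $\mathbb E[SU]\le28/15$. □

## 4 KNOWN-POSITIONS SETTING

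### 4.1 Deterministic mechanism

Define
$$\varphi=\tfrac{1+\sqrt5}2,\qquad\rho=2+\varphi,\qquad A=2\varphi,\qquad B=2-\varphi,\qquad y^*=B/\rho\approx0.106.$$
These constants satisfy $\rho=A+B=3+2/A$, $\rho(1-y^*)=A$ and $\rho(1+y^*)=4$. Let $m(t)=\min\{t,1-t\}$ and $h(t)=1+m(t)/A$.

The mechanism fixes the location from the positions, and then holds a vote tailored to that location.

**Mechanism 4.1.** *Let $t_0$ be the smallest maximizer of $V/h$ on $[0,1]$, and let $y$ be the point of $[y^*,1-y^*]$ nearest to $t_0$. Put $u=v_y$ and $E(z)=\sum_{i\in N}(v_z(x_i)-\rho u(x_i))^+$. Call $X\subseteq N$ **safe** if, for all $z\in[0,1]$,*
$$\rho u(X)+v_z(X)\ge2V(z),\tag{S1}$$
$$\rho u(X)\ge V(z)+E(z).\tag{S2}$$
*Build $F_1$ at $y$ if $\{i:p_{i,1}\ge\frac12\}$ is safe. Otherwise build $F_2$ at $y$.*

**Lemma 4.1.** *For every $X\subseteq N$, at least one of $X$ and $N\setminus X$ is safe.*

*Proof.* By reflection, assume $t_0\le1/2$, so that $y^*\le y\le1/2$. Put $U=V(y)$ and $a=\rho(1-y)$. Then $1<a\le A$.

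**Step 1: There are $K,L\ge0$ such that**
$$V(t)\le Kh(t)+L(1-t)\ \text{ for all }t,\qquad\rho U\ge(3+2/a)K+3L.\tag{2}$$

If $t_0\ge y^*$, then $y=t_0$. Take $K=U/h(y)$ and $L=0$. We need $\rho h(y)\ge3+2/(\rho(1-y))$. On $[y^*,1/2]$ the left side is linear in $y$ and the right side is convex, so it suffices to check the endpoints. At $y^*$ the right side equals $\rho$. At $1/2$ the left side exceeds $4.17$ and the right side is below $4.11$.

If $t_0<y^*$, then $y=y^*$ and $3+2/a=\rho$. When $V(t_0)\le U$, take $K=U$ and $L=0$. Otherwise the concave function $V$ has a supporting line $K+L(1-t)$ at $y$ with negative slope. Here $K\ge V(1)\ge0$ and $\rho U=\rho K+AL\ge\rho K+3L$.

**Step 2: The two sets cannot both violate (S1).**

Suppose that $X$ violates it at $z$ and $N\setminus X$ violates it at $w$. Exchanging the sets if necessary, assume $w\le z$. Let $\alpha=\rho u+v_z$ and
$$\kappa=\frac{z-w/2}{\alpha(0)}=\frac{z-w/2}{a+1-z}\in[0,z].$$
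We claim that $v_w-v_z\le\kappa\alpha$ on $[0,1]$. The left side equals $z-w$ on $[0,w]$, falls linearly to $0$ at $(w+z)/2$, and is nonpositive afterwards. Since $\alpha$ is concave and nonnegative, it suffices to check the points $0$ and $w$.

The point $0$ is immediate. So is $w$ when $w\le y$, since then $\alpha(w)\ge\alpha(0)$. When $w>y$,
$$\alpha(w)=\rho(1+y)-(\rho-1)w+1-z\ge4-3w+(1-z).$$
The quadratic $(1-\frac w2)(4-3w)-\frac{13}4(1-w)=\frac34-\frac74w+\frac32w^2$ is positive, and $a<13/4$. Therefore $(1-\frac w2)\alpha(w)\ge(1-w)\alpha(0)$, and
$$\kappa\alpha(w)\ge\frac{(z-w/2)(1-w)}{1-w/2}=z-w+\frac{w(1-z)}{2-w}\ge z-w.$$
This proves the claim.

The claim gives $(\rho u+v_w)(X)\le(1+\kappa)\alpha(X)<2(1+\kappa)V(z)$. Adding $(\rho u+v_w)(N\setminus X)<2V(w)$ yields
$$\rho U<V(w)+2(1+\kappa)V(z).\tag{3}$$
On the other hand, $h(w)\le1+w/a$ and $h(z)\le(a+1-z)/a$, so
$$h(w)+2(1+\kappa)h(z)\le1+\frac wa+2+\frac{2(1-z)}a+\frac{2z-w}a=3+\frac2a.$$
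Since $\kappa\le z$, we also have $(1-w)+2(1+\kappa)(1-z)\le3$. By (2), the right side of (3) is at most $\rho U$, a contradiction.

**Step 3: If a set $Y$ violates (S1), then $\rho u(Y)<2K+2L$.**

For all $x$ and $z$,
$$v_z(x)\ge m(z)+m(x)\ge m(z)(1+2m(x)),$$
$$\rho u(x)\le\rho(1-y+m(x))\le A(1+2m(x)).$$
Hence $\rho u+v_z\ge h(z)\rho u$. A violation at $z$ gives $\rho u(Y)<2V(z)/h(z)\le2K+2L$.

**Step 4: If a set $Y$ violates (S2), then $\rho u(Y)<\varphi K+L$.**

Agents with $x_i\le y$ contribute nothing to $E(z)$, since $\rho u(x_i)\ge a>1$. For $x>y$,
$$v_z(x)-\rho u(x)\le z-B-(\rho-1)(1-x)\le(z-B)^+x.$$
So $E(z)\le(z-B)^+V(1)\le(z-B)^+K$. Moreover $h(z)+(z-B)^+\le\varphi$. For $z\le B$ this holds because $h\le1+1/(2A)$. For $z>B$ it holds because $h(z)\le2-z$ and $2-B=\varphi$. Thus $V(z)+E(z)\le\varphi K+L$.

Finally, suppose both sets are unsafe. By Step 2, one of them violates (S2). Steps 3 and 4 give $\rho U<(2+\varphi)K+3L$. This contradicts (2), because $3+2/a\ge\rho$. □

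**Theorem 4.1.** *In the known-positions setting, Mechanism 4.1 is a deterministic GSP mechanism with ratio at most $(5+\sqrt5)/2$.*

*Proof.* The location does not depend on the reports, and supersets of safe sets are safe. Let $S=\{i:p_{i,1}\ge\frac12\}$. If $F_1$ is chosen, only agents outside $S$ could gain, and their misreports can only enlarge $S$. If $F_2$ is chosen, only members of $S$ could gain, and they can only shrink $S$. So the mechanism is GSP.

Let $w_i$ be agent $i$'s weight for the chosen facility. By Lemma 4.1 there is a safe set $X$ with $w_i\ge1/2$ on $X$ and $w_i\le1/2$ outside $X$. Fix $z\in[0,1]$. For the other facility at $z$, (S1) gives
$$\rho\,SU-\sum_i(1-w_i)v_z(x_i)\ge\tfrac12(\rho u+v_z)(X)-V(z)\ge0.$$
For the same facility at $z$, put $g_i=\rho u(x_i)-v_z(x_i)$. We have $2w_ig_i\ge g_i-(-g_i)^+$ on $X$, and $2w_ig_i\ge-(-g_i)^+$ outside $X$. By (S2),
$$2\Big(\rho\,SU-\sum_iw_iv_z(x_i)\Big)\ge\rho u(X)-V(z)-E(z)\ge0.\qquad\square$$

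An arbitrary mechanism may let the location depend on the preferences. The next lemma limits this dependence, and will be used again in Section 5.

**Lemma 4.2.** *Let $f$ be deterministic and SP in the known-positions setting. Fix $0\le\delta<1/4$ and a position profile in $\{\delta,1-\delta\}^n$. Let $\hat y$ denote the point of $[2\delta,1-2\delta]$ nearest to $y$. There are $y_1,y_2\in[0,1]$ such that, whenever all weights are positive and $f$ outputs $(F_j,y)$, we have $\hat y=y_j$.*

*Proof.* Take $j=1$. Suppose the outcome is $(F_1,y)$, and an agent $i$ with $v_y(x_i)>0$ raises her weight for $F_1$ from $p$ to $p'<1$. The new outcome cannot be $(F_2,y')$, since SP would give
$$p'v_y(x_i)\le(1-p')v_{y'}(x_i)\le(1-p)v_{y'}(x_i)\le p\,v_y(x_i).$$
So it is some $(F_1,y')$. Applying SP in both directions gives $|y'-x_i|=|y-x_i|$, and hence $\hat y'=\hat y$.

Now take two profiles at which $F_1$ is chosen. Starting from either one, raise the weights for $F_1$, one agent at a time, to their coordinatewise maximum. If $\delta>0$, the value $\hat y$ never changes. If $\delta=0$, first raise the weights of the agents with $v_y(x_i)>0$. The remaining agents are at distance $1$ from $y$ and have utility $0$. By SP none of them can move the location, since she would then have positive utility. So both profiles have the same $\hat y$ as their maximum. □

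**Theorem 4.2.** *In the known-positions setting with $n=2k\ge40$ agents, every deterministic SP mechanism has ratio at least $\frac{5+\sqrt5}2-\frac5k$.*

*Proof.* Suppose the ratio is $r<\rho$. Place $k$ agents at $0$ and $k$ at $1$, and use only positive weights. By Lemma 4.2 with $\delta=0$, the outcome is always $(F_1,y_1)$ or $(F_2,y_2)$. By SP, an agent who changes her weights but keeps the same strict ranking of these two outcomes does not change the outcome.

By reflection, assume $\bar y=(y_1+y_2)/2\le1/2$. Both $y_j$ are less than $1$. Otherwise they are $0$ and $1$, and the ratio is unbounded when every agent puts almost all her weight on the distant facility.

An agent at $0$ is indifferent when her weight for $F_1$ is $\pi=(1-y_2)/(2-y_1-y_2)\in(0,1)$. Her utility is then
$$e_0=\frac{(1-y_1)(1-y_2)}{2-y_1-y_2}\le\frac{1-\bar y}2.$$
Let $s$ be the largest multiple of $1/k$ in $[0,1]$ with $rse_0<1$, and let $S$ be a set of $sk$ agents at $0$. Put $a=r(1-\bar y)$. If $s<1$, maximality gives
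$$s\ge\frac2a-\frac1k,\qquad r(1-s)e_0\le\frac a2-1+\frac2k.\tag{4}$$

Below, all limits are taken as $\varepsilon\to0$. Give $S$ weight $\pi+\varepsilon$ for $F_1$, and give everyone else weight $\varepsilon$ for $F_1$. Choosing $F_1$ would give $SU/k\to se_0$, whereas $OPT/k\ge1-\varepsilon$. So $F_2$ is chosen for small $\varepsilon$.

Change the weight for $F_1$ to $1-\varepsilon$ on $S$, and to $\pi-\varepsilon$ for the other agents at $0$. The outcome stays the same, so $r((1-s)e_0+y_2)\ge1$. The same argument applies with the facilities exchanged. Therefore
$$r\big((1-s)e_0+y_j\big)\ge1\qquad(j=1,2).\tag{5}$$
This implies $y_1,y_2>0$. That is clear if $s=1$, and otherwise (4) gives $ry_j\ge2-r/2-2/k>0$.

Consequently the agents at $1$ also have an indifference point in $(0,1)$, with utility $e_1=y_1y_2/(y_1+y_2)\le\bar y/2$. In the last profile they strictly prefer $F_2$. Move their weights to within $\varepsilon$ of indifference, keeping this ranking. The outcome is still $F_2$, and $SU/k\to(1-s)e_0+e_1$. Building $F_1$ at $0$ gives at least $s+(1-s)\pi$ in the limit. With the facilities exchanged, $\pi$ becomes $1-\pi$. Averaging the two bounds gives
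$$r\big((1-s)e_0+\bar y/2\big)\ge(1+s)/2.\tag{6}$$

If $s=1$, then (6) gives $r\ge4$, a contradiction. So (4) applies. Substitute it, together with $r\bar y=r-a$, into the average of (5) and into (6). We obtain
$$r\ge2+\frac a2-\frac2k,\qquad r\ge3+\frac2a-\frac5k.$$
The first inequality proves the theorem when $a\ge A$, and the second when $a\le A$. □

### 4.2 Randomized mechanism

Theorem 5.4 below gives the upper bound $12/7$, which applies in this setting too.

**Theorem 4.3.** *In the known-positions setting, and hence in the general setting, every randomized SP mechanism has ratio at least $4/3$.*

*Proof.* Place two agents at the same point, with weights $(\frac23,\frac13)$ and $(\frac13,\frac23)$. Every outcome has $SU\le1$. By symmetry, assume the first agent has expected utility at most $1/2$, and let $u$ be her utility function. Change her weights to $(1,0)$. The total weights become $(\frac43,\frac23)$, so $OPT=4/3$ and $SU=2u$ at every outcome. By SP, $\mathbb E[SU]\le1$. □

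## 5 GENERAL SETTING

### 5.1 Deterministic mechanism

An agent's utility is the product of a facility factor and a location factor. The two decisions can therefore be made separately.

**Mechanism 5.1.** *Let $k=\lceil n/4\rceil$, and let $\ell$ and $r$ be the $k$-th smallest and $k$-th largest positions. Let $y$ be the point of $[\frac25,\frac35]$ nearest to the median of $\ell,\frac12,r$. Build $F_1$ at $y$ if at least $n/2$ agents have $p_{i,1}\ge\frac12$. Otherwise build $F_2$ at $y$.*

**Theorem 5.1.** *Mechanism 5.1 is a deterministic SP mechanism with ratio at most $5$.*

*Proof.* The location is formed from the positions and constants by taking minima and maxima. With the other reports fixed, it is thus the projection of agent $i$'s reported position onto an interval. Her true position therefore maximizes $v_y(x_i)$. The facility depends only on a monotone vote, so her true weights maximize her weight for the chosen facility. Both factors are nonnegative, so the mechanism is SP.

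Since $v_y\ge2/5$ everywhere, relocating the chosen facility improves $SU$ by a factor of at most $5/2$. Now consider the other facility at a point $z$. By reflection, assume that either $y<1/2$, or $y=1/2$ and $z\le1/2$.

Let $w_i$ be the weights for the chosen facility, and let $X=\{i:w_i\ge1/2\}$. Then $|X|\ge n/2$. With $g(x)=2-5|x-y|+|x-z|$,
$$\begin{aligned}2\Big(5\,SU-\sum_i(1-w_i)v_z(x_i)\Big)&\ge(5v_y+v_z)(X)-2V(z)\\&=g(X)+2\sum_{i\notin X}|x_i-z|+4\Big(|X|-\frac n2\Big)=:D.\end{aligned}$$
We show that $D\ge0$. Put $\theta=5y-2-z\le1/2$. Using $|x-z|\ge z-x$ and $|x-z|\ge x-z$, respectively, we get
$$g(x)\ge-\theta\ \text{ for }x\le y,\qquad g(x)\ge\theta\ \text{ for }x\ge y.$$
If $\theta=0$, we are done.

**Case 1: $\theta<0$.** Then $y<1/2$, so $r\le y$ and at most $n/4$ agents lie strictly to the right of $y$. Hence $D\ge g(X)\ge|\theta|(|X|-n/2)\ge0$.

**Case 2: $\theta>0$.** Then $y>2/5$, so $r\ge y$ and at least $n/4$ agents have $x_i\ge y$. Such an agent has $g(x_i)\ge-\theta+2\theta$. She also has $2|x_i-z|\ge2(y-z)\ge2\theta$, because $y\le1/2$. Whether or not she belongs to $X$, she adds $2\theta$ to the baseline $-\theta|X|$. Thus
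$$D\ge-\theta|X|+\theta n/2+4(|X|-n/2)\ge0.\qquad\square$$

**Theorem 5.2.** *In the general setting with $n$ divisible by $4$, every deterministic SP mechanism has ratio at least $5$.*

*Proof.* It suffices to take $n=4$. For small $\delta>0$, use the positions $(\delta,1-\delta,\delta,1-\delta)$ and the weights $(1-\delta^2,1-\delta^2,\delta^2,\delta^2)$ for $F_1$. Let $y_1,y_2$ be given by Lemma 4.2.

Pass to a sequence $\delta\to0$ along which the chosen facility is constant, $y_1\to a$ and $y_2\to b$. Renaming facilities and agents if necessary, assume that $F_1$ is chosen. Reflecting the interval and renaming agents if necessary, assume that $a\ge b$ and $a>0$.

Fix a small $\varepsilon>0$. Change the weights of agents 1 and 2 for $F_1$, one after the other, to
$$q_1=\frac{1-b}{2-a-b}+\varepsilon,\qquad q_2=\frac b{a+b}+\varepsilon.$$
If $a=1$, leave agent 1 unchanged instead, so that $q_1=1-\delta^2$. In both cases $q_2\le\frac12+\varepsilon\le q_1<1$. For small $\delta$, each changed agent strictly prefers $F_1$ near $a$ to $F_2$ near $b$. By SP and Lemma 4.2, the outcome is still $F_1$, at some $y=a+o(1)$.

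Now move agent 3 to $1-\delta$. Before the move her utility was at most $\delta^2$, while $F_2$ anywhere would have given her at least $(1-\delta^2)\delta>\delta^2$. By SP, $F_1$ is still chosen, at a point $y'$ with $|y'-\delta|\ge|y-\delta|$. Thus $y'\ge a-o(1)$. Since $q_1\ge q_2$,
$$\begin{aligned}SU&\le q_1(1-y')+q_2y'+o(1)\le q_1(1-a)+q_2a+o(1)\\&\le\frac{2-a-b}4+\frac{a+b}4+2\varepsilon+o(1)=\frac12+2\varepsilon+o(1).\end{aligned}$$
Here we used $st/(s+t)\le(s+t)/4$. Building $F_2$ at $1-\delta$ gives at least $(1-q_2)+2(1-\delta^2)\ge\frac52-\varepsilon-o(1)$. Let $\delta\to0$ and then $\varepsilon\to0$. □

The improvement from $6$ to $5$ is impossible if coalitions can misreport.

**Theorem 5.3.** *In the general setting with $n$ divisible by $4$, every deterministic GSP mechanism has ratio at least $6$.*

*Proof.* Take $n=4$ and suppose the ratio is below $6$. Let $R_j$ be the set of locations at which $F_j$ is ever built. It is nonempty because the ratio is finite. For $x\in(0,1)$, put $H_j(x)=\sup_{y\in R_j}v_y(x)>0$. Write $j'=3-j$.

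Call a type *$j'$-leaning* if its position $x$ lies in $(0,1)$ and its weight $\eta$ for $F_j$ satisfies $0<\eta<(1-\eta)\min\{x,1-x\}$. Such a type strictly prefers every outcome of $F_{j'}$ to every outcome of $F_j$.

Let $C$ be a nonempty proper coalition with complement $D$. Call $C$ *$j$-winning* if $F_j$ is chosen when everyone is at $1/2$, the members of $C$ have weight $1$ for $F_j$, and those of $D$ have weight $0$ for it. Either $C$ is $j$-winning or $D$ is $j'$-winning.

**Claim.** *Let $C$ be $j$-winning, let $x\in(0,1)$, and let $pH_j(x)>(1-p)H_{j'}(x)$. If all of $C$ report position $x$ and weight $p$ for $F_j$, then, whatever $D$ reports, the outcome is $(F_j,y)$ with $p\,v_y(x)\ge(1-p)H_{j'}(x)$.*

In the defining profile, $D$ has utility $0$, so by GSP no report of $D$ yields $F_{j'}$. Therefore $F_j$ is also chosen whenever $C$ has position $x$ and weight $1$ for $F_j$. Otherwise $C$ would gain by reporting as in the defining profile.

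Let $D$ have a $j'$-leaning type at $x$. If $C$ reports position $x$ and weight $1$, the location attains $H_j(x)$, since otherwise all four agents could gain together. With true weight $p$, the members of $C$ can thus secure $pH_j(x)$. This exceeds their utility from any possible outcome of $F_{j'}$, so $F_j$ is chosen. Since $D$ is $j'$-leaning, GSP shows that no report of $D$ yields $F_{j'}$.

Suppose some report of $D$ yields $(F_j,y)$ with $p\,v_y(x)<(1-p)H_{j'}(x)$. Give $D$ a $j'$-leaning type at an interior point $x'$ very close to $y$. By GSP, the resulting location is at least as close to $x'$ as $y$ is, so the strict inequality persists. Then all four agents prefer some possible outcome of $F_{j'}$, contradicting GSP. This proves the claim.

Let $p$ decrease to its threshold $H_{j'}(x)/(H_j(x)+H_{j'}(x))$. The claim has two consequences.

(a) A $j$-winning coalition can force $F_j$ at a location $y$ with $v_y(x)$ arbitrarily close to $H_j(x)$. Taking $x$ near $0$ or $1$, it can force $F_j$ arbitrarily close to $\inf R_j$ or to $\sup R_j$.

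(b) If a coalition of size $c$ is $j$-winning, then for every $x\in(0,1)$ the ratio is at least
$$\frac{4-c}c\Big(\frac1{H_j(x)}+\frac1{H_{j'}(x)}\Big)+\frac1{H_{j'}(x)}.$$
To see this, place $D$ at $x$ with weight $1$ for $F_{j'}$. Then $SU\le cpH_j(x)$ and $OPT\ge4-c+c(1-p)$.

For $c=1$, the bound in (b) is at least $7$. So no singleton is winning, and every triple is both $1$-winning and $2$-winning. After renaming, $\{1,2\}$ is $1$-winning, and the ratio is at least $1/H_1(x)+2/H_2(x)$.

Suppose that $R_1$ and $R_2$ are both singletons. Then $H_j(x)+H_j(1-x)\to1$ as $x\to0$. Averaging the bounds at $x$ and $1-x$, and using $1/s+1/t\ge4/(s+t)$, gives ratio at least $6$, a contradiction.

So some $R_j$ has infimum $\ell$ strictly below its supremum $r$. Put $\mu=(\ell+r)/2$ and fix $0<\delta<(r-\ell)/4$. Consider three types.

- Type I has position $\delta$ and weight $1$ for $F_j$.
- Type II has position $1-\delta$ and a weight $p$ for $F_j$ with $p(\mu+\delta)<(1-p)H_{j'}(1-\delta)<p(r-\delta)$.
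- Type III has position $\delta$ and is $j'$-leaning.

Give the four agents the types (I, II, III, III) if $j=1$, and (III, II, I, I) if $j=2$. In both cases the agents of types I and II form a $j$-winning coalition, and so do those of types I and III. The agents of types II and III form a $j'$-winning coalition. By (a), every outcome admits a profitable deviation:

- If $F_{j'}$ is chosen, types I and II gain by forcing $F_j$ near $r$.
- If $F_j$ is built at $y\ge\mu$, types I and III gain by forcing $F_j$ near $\ell$, since $|\ell-\delta|<\mu-\delta$.
- If $F_j$ is built at $y<\mu$, types II and III gain by forcing $F_{j'}$ at a location that nearly attains $H_{j'}(1-\delta)$.

This contradicts GSP. □

### 5.2 Randomized mechanism

An agent's *favorite* is $F_1$ if $p_{i,1}\ge1/2$, and $F_2$ otherwise.

**Mechanism 5.2.** *With probability $1/2$, draw an agent uniformly and build her favorite at her position. Otherwise, draw a facility uniformly and build it at the leftmost median of all positions.*

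**Theorem 5.4.** *In the general setting, Mechanism 5.2 is SP and has ratio at most $12/7$.*

*Proof.* The mechanism is a fixed lottery over deterministic SP mechanisms, so it is SP.

Let $(F_j,z)$ be optimal, and fix a point $t$ distinct from $z$ and from all positions. Call the side of $t$ containing $z$ the near side. Let $q$ and $a$ be the fractions of all agents who are on the near side and favor $F_j$ and $F_{3-j}$, respectively. Let $b=1-q-a$. Let $W$ be the near side's total weight for $F_j$, divided by $n$. Then $W\le q+a/2$, and (1) gives $OPT/n=\int W\,dt$.

Apply (1) to the random dictator's expected social utility, divided by $n$. The near side contributes $qW+a(q+a-W)$ to the integrand. On the far side, let $b_1\ge b_2$ be the fractions favoring each facility. The more popular facility has normalized weight at least $b_1/2$ there. So the far side contributes at least
$$b_2b+(b_1-b_2)b_1/2=b^2/2-bb_2/2+b_2^2\ge7b^2/16.$$

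The median maximizes $V$, so the second branch has expected social utility at least $V(z)/2=n\int\frac{q+a}2\,dt$. It therefore suffices to prove that
$$qW+a(q+a-W)+\tfrac7{16}b^2+\tfrac{q+a}2-\tfrac76W\ge0.$$
The left side decreases in $W$, so we may set $W=q+a/2$. Using $\frac7{16}b^2\ge\frac b3-\frac4{63}$, it is then at least
$$q^2+\tfrac{qa}2+\tfrac{a^2}2-q-\tfrac{5a}{12}+\tfrac{17}{63}=\big(q+\tfrac a4-\tfrac12\big)^2+\tfrac7{16}\big(a-\tfrac4{21}\big)^2+\tfrac1{252}>0.\qquad\square$$

## 6 CONCLUSIONS AND OPEN PROBLEMS

For choosing one of two facilities, the optimal deterministic SP ratio is now known in all three settings. It is $2$ with known preferences [3], $(5+\sqrt5)/2$ with known positions, and $5$ in general. Requiring group strategy-proofness changes only the last value, which becomes $6$.

The optimal randomized ratios remain open, within $[15/14,9/7]$ for known preferences and $[4/3,12/7]$ in the other two settings. We also do not know whether public positions help randomized mechanisms. Finally, we have not addressed the choice of $k$ out of $m$ facilities with private preferences, which was raised in [3].
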